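\documentclass[smallextended]{svjour3}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\smartqed

\begin{document}

\title{Controllability of the mean field equilibrium for a tourists' flow model by anonymous gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Controllability of a tourists' flow by anonymous gates}
\institute{}
\maketitle

\begin{abstract}
Heritage cities have begun to regulate their visitors by means of gates, and one would like to know what such gates can achieve. We study a mean field game in which tourists choose which of $n$ attractions to visit and when, so that the population splits into as many as $2^n$ classes, according to the attractions already seen. A gate stands at the station and at each attraction. It knows only the time of day, and it may charge an admission fee and a rate per unit of time, frozen until the next gate. We prove that, with large enough tariffs, these $n+1$ gates steer all the classes uniformly close to any continuous profile compatible with the conservation of mass and the irreversibility of visits. The equilibrium is unique, consists of platoons, and does not depend on the congestion costs, for which only a bound must be known. For Lipschitz profiles, tariffs of order $\varepsilon^{-3}$ give accuracy $\varepsilon$, and an example with three attractions shows that this order is optimal. We also show that ordinary time-dependent tolls do not give controllability.
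\end{abstract}

\section{Introduction}\label{intro}

Several heritage cities now try to govern their crowds of day visitors. \citet{BFMP}, building on \citet{bagpes}, described these crowds by a mean field game. They posed the problem of a local authority that operates gates in order to bring the equilibrium close to a desired congestion profile. Their result is that a best choice exists in a compact family of coefficients, provided the most favourable equilibrium is played. They do not estimate the resulting error, and they leave for future work the worst equilibrium, the case of $n$ attractions, and the use of feedback from cameras. In this paper we determine which profiles can be approached, and how large the tariffs must be.

The city has a station $P_0$ and attractions $P_1,\dots,P_n$. Tourists arrive at the station at rate $g(t)$, $t\in[0,T]$, and we set $G(t)=\int_0^tg$. The \emph{label} of a tourist is the set $w\subseteq\{1,\dots,n\}$ of the attractions already visited. The layout of the city determines a set $E$ of admissible switches $w\to w\cup\{i\}$, $i\notin w$. We denote by $\mathcal W$ the set of the labels that can be reached from $\emptyset$. A \emph{tour} is a sequence
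\[
\gamma=(t_0;\,i_1,t_1;\dots;i_k,t_k),\qquad 0\le t_0<t_1<\dots<t_k\le T,\quad 0\le k\le n,
\]
whose switches are admissible: the tourist arrives at time $t_0$ and visits $P_{i_r}$ at time $t_r$. We put $i_0=0$, $t_{k+1}=T$ and $w_\gamma(t)=\{i_r:1\le r\le k,\ t_r\le t\}$. A \emph{distribution} is a measure $Q$ on tours whose $t_0$-marginal is $g\,dt$. Its \emph{profile} is the vector of masses
\[
\rho_Q^w(t)=Q\{\gamma:\ t_0\le t,\ w_\gamma(t)=w\},\qquad w\in\mathcal W .
\]
Profiles are compared in the norm $\|\rho\|=\max_w\sup_t|\rho^w(t)|$.

Every tourist minimizes
\begin{equation}\label{eq:cost}
J(\gamma,Q)=\sum_{r=1}^k\frac{\ell_r^2}{2(t_r-t_{r-1})}+H(\gamma,Q)+B(\gamma).
\end{equation}
Here $\ell_r$ is the length of the $r$-th leg, so that the sum is the least value of the running cost $\int u^2/2$, $u$ being the speed. In the model of \citet{BFMP},
\begin{equation}\label{eq:H}
H(\gamma,Q)=\int_{t_0}^T\mathcal F^{w_\gamma(t)}(\rho_Q(t))\,dt+\sum_{i\notin w_\gamma(T)}c_i+\min\Big\{c_S,\frac{\ell_{\rm back}^2}{2(T-t_k)}\Big\}.
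\end{equation}
The three terms account for congestion, for the attractions missed, and for the way back to the station, of length $\ell_{\rm back}$. The last term is absent if $k=0$. Finally, $B$ is the bill presented by the authority:
\begin{equation}\label{eq:bill}
B(\gamma)=\sum_{r=0}^k\beta_{i_r}(t_r)\,(t_{r+1}-t_r)+\sum_{r=1}^kf_{i_r}(t_r).
\end{equation}
A \emph{mean field equilibrium} is a distribution $Q$ such that $Q$-almost every tour minimizes $J(\cdot,Q)$ among the tours with the same $t_0$.

The first sum in (\ref{eq:bill}) is the gate mechanism of \citet[Section 4]{BFMP}: a coefficient is assigned at a gate and stays frozen until the next one. We make two changes. We allow an admission fee $f_i$, and we require the gates to be \emph{anonymous}, that is, the tariff depends on the place and the time but not on the label. The authority thus chooses $2n+1$ functions of time, in advance, and wants to govern up to $2^n$ masses that its gates cannot tell apart.

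Our main result is that it can. The continuous profiles that can be approached are exactly those that conserve mass and never undo a visit. The policy is explicit and makes the prescribed tour strictly dominant. Hence the equilibrium is unique, with no monotonicity assumption, and it is the same for all congestion costs below a given bound (Theorems \ref{th:main} and \ref{th:value}). For a Lipschitz target whose legs last at least $d\ge0$, tariffs of order $\varepsilon^{-2}(d+\varepsilon)^{-1}$ give accuracy $\varepsilon$. Up to logarithmic factors, the constant is polynomial in $n$.

The order is optimal for anonymous gates, even if the authority knows the costs, uses feedback and selects the equilibrium (Theorem \ref{th:lower}). Both parts of the tariff play a role. Ordinary tolls cannot replace the frozen rates (Proposition \ref{prop:tolls}). The fees can be dropped, for control on $[0,T[$, if the gates read the order of the past visits. Reading the label alone is not enough when the congestion costs are unknown (Theorem \ref{th:nofee}).

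As an example, suppose that two groups cross the same square, and that they should reach the next museum at different hours, because only one of them has already seen the cathedral. The gate in the square does not know who has been where. However, the previous gates can induce the two groups to cross it a few minutes apart. The time of passage then identifies the group, and the rate handed out at that time induces the next time of passage. In this way the clock carries the memory that the gates lack.

Mean field games were introduced by \citet{LLions} and \citet{HMC}. For deterministic games on networks see \citet{BMP} and \citet{AMMT}, and for visiting problems with many targets see \citet{BFM} and \citet{BM}. These works concern the formulation of the game and the existence and properties of equilibria, rather than the set of equilibria that a controller can induce.

That set has been studied in routing problems. For static flows it was characterized by \citet{FJM}, and \citet{BLSS} reach a target with unknown latencies by repeated experiments. For flows over time, \citet{FO} construct tolls that support an optimal flow. The closest results are those of \citet{GHS26}, who use duality to characterize the dynamic edge flows that are equilibria for some anonymous time-dependent edge tolls. With several origins and destinations, even the optimal flows may fail to be of this kind \citep{GHS25}. In those works the tolls are computed from the users' costs, the target is required to be one of the equilibria, and travel times are dictated by the traffic. Here the tourists choose their speed. We use this freedom to control their hidden histories, in every equilibrium and without knowing their costs.

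Some of our tools are classical. Eliciting a prescribed choice by the tangents to a convex function is the principle of scoring rules and of screening \citep{Savage,Rochet}. That a single number can stand for a whole history is familiar from dynamic contracts and monetary theory \citep{SS,Koch}. We also use the theorem of \citet{Strassen} and the rounding method of \citet{BF}.

\section{Preliminary results}\label{sec:prel}

We fix $\ell,R>0$ and assume the following hypotheses:
\begin{itemize}
\item[(H1)] $g:[0,T]\to[0,+\infty[$ is measurable and bounded;
\item[(H2)] the length $\ell_r$ depends only on $(i_1,\dots,i_r)$, and $0<\ell_r\le\ell$;
\item[(H3)] $0\le H\le R$, and $|H(\gamma,Q)-H(\gamma',Q)|\le\frac RT\sum_{r=1}^k|t_r-t_r'|$ whenever $\gamma$ and $\gamma'$ have the same arrival time and the same sequence of attractions.
\end{itemize}

\begin{remark}
Nothing is assumed on the way $H$ depends on $Q$. The cost (\ref{eq:H}) satisfies (H3), for a suitable $R$, whenever the functions $\mathcal F^w\ge0$ are bounded and measurable. They may depend on all the masses, and they may be decreasing or discontinuous. \qed
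\end{remark}

\subsection{Gate Policies}

A \emph{policy} is any family of real functions $\beta_0,\dots,\beta_n,f_1,\dots,f_n$ on $[0,T]$. It is a \emph{step policy} if these functions are right-continuous and piecewise constant, with finitely many jumps. It has \emph{size} $M$ if $0\le\beta_i\le M$ and $0\le f_i\le MT$ for all $i$.

\subsection{Feasible Masses of Agents}

A set $U\subseteq\mathcal W$ is an \emph{upper set} if no admissible switch leaves it.

\begin{definition}
A profile $\rho:[0,T]\to[0,+\infty[^{\mathcal W}$ is \emph{feasible} if $\sum_w\rho^w=G$ and $\sum_{w\in U}\rho^w$ is nondecreasing for every upper set $U$. The set of feasible profiles is denoted by $\mathcal R$.
\end{definition}

Every $\rho_Q$ is feasible, because a tourist never leaves an upper set. The quantity $\Pi_\rho(t)=\sum_w(1+|w|)\rho^w(t)$ counts the passages through all the gates up to time $t$. For $\Lambda>0$, let $\mathcal R(\Lambda,0)$ be the set of feasible profiles for which $\Pi_\rho$ is $\Lambda$-Lipschitz. For $0<d\le T$, let $\mathcal R(\Lambda,d)$ consist of those among them that are generated by a distribution whose tours satisfy $t_r-t_{r-1}\ge d$ for $1\le r\le k$.

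We fix an integer $N\ge1$ and divide $[0,T]$ into $N$ periods. We set
\begin{equation}\label{eq:par}
\Delta=\frac TN,\quad p=\Big\lfloor\frac d\Delta\Big\rfloor,\quad \nu=1+\lceil\log_2N\rceil,\quad m=\min\{n^22^n,\,5n\nu^2\},\quad q=\frac{\Lambda\Delta}m .
\end{equation}
A \emph{discrete tour} is defined like a tour, with the instants replaced by periods $1\le j_0\le\dots\le j_k\le N$ such that $j_r-j_{r-1}\ge p$. It has no label before period $j_0$.

\begin{lemma}\label{lem:discrete}
Let $\rho\in\mathcal R(\Lambda,d)$. Then $G$ and all the $\rho^w$ are $\Lambda$-Lipschitz. There are nonnegative weights on the discrete tours such that those with label $w$ after period $j$ have total weight $\rho^w(j\Delta)$, for all $w$ and $j$. The visits made in any period have total weight at most $\Lambda\Delta$.
\end{lemma}

\begin{proof}
We use the finite case of the theorem of \citet{Strassen}. It states that, if two measures $\mu,\mu'$ on a finite partially ordered set have equal mass and $\mu(U)\le\mu'(U)$ for all upper sets, then $\mu'$ is obtained from $\mu$ by moving mass upwards.

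For $s<t$, this applies to $\mu=\rho(s)+(G(t)-G(s))\delta_\emptyset$ and $\mu'=\rho(t)$, because the only upper set containing $\emptyset$ is $\mathcal W$. Carry out each move along a chain of admissible switches. The arrivals and the switches together have total weight $\Pi_\rho(t)-\Pi_\rho(s)\le\Lambda(t-s)$, which gives the Lipschitz bounds.

If $d=0$, we obtain the weights by concatenating these transports over the $N$ periods. If $d>0$, we take the distribution that generates $\rho$ and replace each $t_r$ by $\lceil t_r/\Delta\rceil$. In both cases the weight of the visits in a period is the increment of $\sum_w|w|\rho^w$, which is at most $\Lambda\Delta$. \qed
\end{proof}

The next lemma replaces the weights by units of mass $q$. It is proved in Appendix A.

\begin{lemma}\label{lem:round}
Let $\rho\in\mathcal R(\Lambda,d)$. There is a finite list of discrete tours, with repetitions allowed, such that for all $w$ and $j$:
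\begin{itemize}
\item[$(i)$] the number of those with label $w$ after period $j$ differs from $\rho^w(j\Delta)/q$ by at most $m$;
\item[$(ii)$] the number of those with $j_0\le j$ differs from $G(j\Delta)/q$ by at most $m$;
\item[$(iii)$] at most $2m$ visits are made in period $j$.
\end{itemize}
\end{lemma}

\section{Controllability of the mean field equilibrium}\label{sec:control}

In this section we build the policy. We first approximate the target by a timetable, and then we show that the gates can enforce any timetable.

\medskip
\noindent\emph{Step 1: Timetables.}

\begin{definition}
Let $0<h\le T$ and $D\ge h$. An \emph{$(h,D)$-timetable} is a partition of $[0,T[$ into finitely many arrival intervals $[s,s'[$, called \emph{cohorts}. Each cohort has an admissible, possibly empty, list of \emph{appointments} $(i_1,a_1),\dots,(i_k,a_k)$, and:
\begin{itemize}
\item[$(i)$] $a_1\ge s'+D$, and $a_r\ge a_{r-1}+D$ for $r\ge2$;
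\item[$(ii)$] the appointment times of all the cohorts are distinct multiples of $h$, not greater than $T-h$.
\end{itemize}
We denote by $\gamma^*(t_0)$ the tour that keeps the appointments of the cohort of $t_0$, and by $Q^*$ the resulting distribution.
\end{definition}

\begin{lemma}\label{lem:timetable}
Let $\rho\in\mathcal R(\Lambda,d)$. There is an $(h,D)$-timetable with
\[
h=\frac\Delta{3m},\qquad D\ge\frac{d+\Delta}{15m},\qquad \|\rho_{Q^*}-\rho\|\le8\Lambda\Delta,
\]
in which all the cohorts with a nonempty list have mass $q$.
\end{lemma}

\begin{proof}
Number the discrete tours of Lemma \ref{lem:round} by nondecreasing $j_0$, and discard the first $m$. Give tour number $m+c$ to the cohort $[s_{c-1},s_c[$, where $s_c=\min\{s:G(s)=cq\}$. By property $(ii)$ of that lemma, $cq\le G(j_0\Delta)$, so $s_c$ exists and $s_c\le j_0\Delta$. The remaining arrivals form a cohort with an empty list.

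For $j<N$, assign the visits of period $j$ to distinct instants among $j\Delta+h,\dots,j\Delta+2mh$, respecting the order within each tour. Delete the visits of period $N$. Each leg lasts at least $h$ and at least $(p-1)\Delta$, so we may take $D=\max\{h,d-2\Delta\}$. The stated bound on $D$ follows from $D\ge h$ if $d\le4\Delta$, and from $D\ge d-2\Delta$ otherwise.

Let $t\in[j\Delta,(j+1)\Delta]$, with $0\le j<N$. The cohorts with $j_0\le j$ have entirely arrived at time $t$. With at most $2m$ exceptions, they have the label that their discrete tour has after period $j$. Taking into account the discarded tours and property $(i)$ of Lemma \ref{lem:round}, their mass in the label $w$ differs from $\rho^w(j\Delta)$ by at most $4mq=4\Lambda\Delta$. The other tourists present at time $t$ have mass at most $G(t)-G(j\Delta)+2mq\le3\Lambda\Delta$. Finally, $|\rho^w(t)-\rho^w(j\Delta)|\le\Lambda\Delta$. \qed
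\end{proof}

\medskip
\noindent\emph{Step 2: Construction of the tariffs.}
Given an $(h,D)$-timetable, we set
\begin{equation}\label{eq:A}
A=\frac8{h^2}\Big(R+\frac{n\ell^2}D\Big).
\end{equation}
For every appointment $(i,a)$, let $a^+$ be the time of the next appointment in the same list, or $a^+=T$ if there is none. Gate $i$ is \emph{open} during the slot $[a,a+h/2[$, with
\begin{equation}\label{eq:open}
\beta_i=2A(T-a^+),\qquad f_i=A(a^+-a)^2 .
\end{equation}
Outside its slots the gate is \emph{closed}, which only means that $\beta_i=0$ and $f_i=2AT^2$. At the station we put $\beta_0=2A(T-a_1)$ on each cohort, and $\beta_0=0$ where the list is empty. This is a step policy of size $2AT$.

\medskip
\noindent\emph{Step 3: Best responses.}

\begin{lemma}\label{lem:dominant}
Assume (H2), (H3), and consider the policy of Step 2. For every distribution $Q$, every $t_0<T$ and every tour $\gamma\ne\gamma^*(t_0)$ with arrival time $t_0$, we have $J(\gamma,Q)>J(\gamma^*(t_0),Q)$.
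\end{lemma}

\begin{proof}
Define $\tau_r$ by $\beta_{i_r}(t_r)=2A(T-\tau_r)$, for $0\le r\le k$. We apply the identity
\[
2(T-\tau)(t'-t)=(T-t)^2-(T-t')^2+(\tau-t')^2-(\tau-t)^2
\]
to each term of the first sum in (\ref{eq:bill}). Since $t_{k+1}=T$, we obtain
\begin{equation}\label{eq:telescope}
B(\gamma)=b(t_0)+\sum_{r=1}^k\big[f_{i_r}(t_r)-A(\tau_r-t_r)^2\big]+\sum_{r=0}^kA(t_{r+1}-\tau_r)^2,
\end{equation}
where $b(t_0)=A(T-t_0)^2-A(\tau_0-t_0)^2$ does not depend on the tourist's choices.

At a closed gate, the bracket is at least $AT^2$. In the slot that begins at $a$, it equals
\[
A(t_r-a)(2a^+-a-t_r)\ge Ah(t_r-a).
\]
Thus all the terms of the two sums are nonnegative. For $\gamma^*=\gamma^*(t_0)$ they all vanish, so $J(\gamma^*,Q)\le b(t_0)+R+n\ell^2/(2D)$. If one of the terms for $\gamma$ is at least $Ah^2/4=2(R+n\ell^2/D)$, the conclusion follows.

Otherwise $\gamma$ meets only open gates, and $|t_{r+1}-\tau_r|<h/2$ for all $r$. If $\tau_r$ is an appointment time, then $t_{r+1}<T$, so $r<k$. Moreover, among the slots of all the gates, only the one that begins at $\tau_r$ meets $]\tau_r-h/2,\tau_r+h/2[$. If instead $\tau_r=T$, then $r=k$, because no slot meets $]T-h/2,T]$. By induction on $r$, the tour $\gamma$ uses exactly the slots of its own cohort, with delays $\delta_r=t_r-a_r\ge0$.

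By convexity of $x\mapsto1/x$, the delays lower the running cost of the $r$-th leg by at most $\ell^2\delta_r/(2D^2)$. Hence, by (H3),
\[
J(\gamma,Q)-J(\gamma^*,Q)\ge\Big(Ah-\frac{\ell^2}{2D^2}-\frac RT\Big)\sum_{r=1}^k\delta_r .
\]
The coefficient is positive by (\ref{eq:A}), since $h\le\min\{D,T\}$. The sum is positive because $\gamma\neq\gamma^*$. \qed
\end{proof}

We collect the three steps in the following statement.

\begin{theorem}\label{th:main}
Assume (H1). Let $\overline\rho\in\mathcal R(\Lambda,d)$ and $N\ge1$, and let $\Delta$ and $m$ be as in (\ref{eq:par}). There is a step policy, with at most $8mN$ jump instants and of size
\begin{equation}\label{eq:M}
M=\frac{144\,m^2\,T}{\Delta^2}\Big(R+\frac{15\,m\,n\,\ell^2}{d+\Delta}\Big),
\end{equation}
with the following property. For all lengths and costs satisfying (H2), (H3), the game has a unique mean field equilibrium $Q^*$. This equilibrium is in strictly dominant strategies, it does not depend on the lengths or on $H$, and
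\[
\|\rho_{Q^*}-\overline\rho\|\le8\Lambda\Delta .
\]
\end{theorem}

\begin{proof}
Apply Step 2 to the timetable of Lemma \ref{lem:timetable}. By Lemma \ref{lem:dominant}, a distribution is an equilibrium if and only if it is concentrated on the tours $\gamma^*(t_0)$, that is, if and only if it equals $Q^*$. The bounds on $h$ and $D$ give $2AT\le M$. There are at most $2mN$ slots and at most $2mN$ cohorts with a nonempty list, and each of them accounts for at most two jump instants. \qed
\end{proof}

\begin{remark}
Lemma \ref{lem:dominant} concerns one tourist at a time. The theorem therefore remains true if the lengths and $H$ vary from one tourist to another, within (H2), (H3). In equilibrium the bill is $b(t_0)$. Refunding this amount at the station changes no choice, and then no tourist makes any net payment in equilibrium. \qed
\end{remark}

\begin{remark}
The cohorts move as platoons. The equilibrium masses thus have small jumps, and they need not belong to the space of Lipschitz profiles in which \citet{BFMP} look for equilibria. This is why we defined equilibria as measures on tours. \qed
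\end{remark}

\section{The optimization problem}\label{sec:opt}

We now consider an arbitrary target $\overline\rho$, not necessarily feasible. Let $\mathcal E(\overline\rho,M)$ be the infimum of the numbers $\varepsilon$ for which a single step policy of size $M$ guarantees the following: for all lengths and costs satisfying (H2), (H3), equilibria exist and all their profiles are within $\varepsilon$ of $\overline\rho$. This is a worst case both over the equilibria and over the costs.

\begin{theorem}\label{th:value}
Assume (H1). For every continuous $\overline\rho:[0,T]\to\mathbb R^{\mathcal W}$,
\[
\lim_{M\to\infty}\mathcal E(\overline\rho,M)={\rm dist}(\overline\rho,\mathcal R).
\]
\end{theorem}

\begin{proof}
The function $\mathcal E(\overline\rho,\cdot)$ is nonincreasing. It is at least ${\rm dist}(\overline\rho,\mathcal R)$, because every $\rho_Q$ is feasible. Conversely, let $\rho\in\mathcal R$, and extend $\rho$ and $G$ to negative times by their initial value $0$. For $\eta>0$ put
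\[
\rho_\eta(t)=\frac1\eta\int_{t-\eta}^t\big[\rho(s)+(G(t)-G(s))\delta_\emptyset\big]\,ds .
\]
Then $\rho_\eta\in\mathcal R(\Lambda,0)$, with $\Lambda=\|g\|_\infty+nG(T)/\eta$. Moreover,
\[
\|\rho_\eta-\overline\rho\|\le\|\rho-\overline\rho\|+\omega(\eta)+\eta\|g\|_\infty,
\]
where $\omega$ is the modulus of continuity of $\overline\rho$. Apply Theorem \ref{th:main} to $\rho_\eta$, let $N\to\infty$, then let $\eta\to0$, and take the infimum over $\rho$. \qed
\end{proof}

No mechanism can give an error below ${\rm dist}(\overline\rho,\mathcal R)$. In the limit of large tariffs, then, the authority loses nothing through the anonymity of its gates, its ignorance of the costs, or its inability to select the equilibrium.

We turn to the size of the tariffs. For $\overline\rho\in\mathcal R(\Lambda,d)$ and $0<\varepsilon\le1/2$, the choice $N=\lceil8\Lambda T/\varepsilon\rceil$ in Theorem \ref{th:main} gives accuracy $\varepsilon$ with
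\begin{equation}\label{eq:rate}
M\le\frac{C_n}{\varepsilon^2(d+\varepsilon)}\qquad\text{and}\qquad M\le\frac{C\,n^4\log^6(1/\varepsilon)}{\varepsilon^2(d+\varepsilon)} .
\end{equation}
Here $C$ depends only on $\Lambda,T,\ell,R$, and $C_n$ also on $n$. The first bound has the right order in both $\varepsilon$ and $d$.

To see this, we consider the following \emph{test city}. There are three attractions, which may be visited in any order. The leg between $P_1$ and $P_2$ has length $2$, and all the other legs, including the ways back, have length $1$. The arrival rate is $2$ on $[0,1]$ and $0$ afterwards. The cost $H$ is (\ref{eq:H}) with $\mathcal F=0$ and arbitrary $c_i,c_S\ge0$.

\begin{theorem}\label{th:lower}
In the test city with $T=3$, let $0\le d\le1/3$ and $0<\varepsilon\le1/126$. There is $\overline\rho\in\mathcal R(2,d)$ with the following property. If a policy with $|\beta_0|\le M$ has an equilibrium $Q$ with $\|\rho_Q-\overline\rho\|\le\varepsilon$, then
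\[
M+4\ge\frac{10^{-5}}{\varepsilon^2\max\{d,42\varepsilon\}} .
\]
No bound or regularity is required of the fees or of the other rates.
\end{theorem}

\begin{proof}
Put $\lambda=14\varepsilon$ and $e=\max\{d,3\lambda\}\le1/3$. We divide the proof into several steps.

(1) \emph{The target.} During $[2,3]$, tourists coming from the station reach $P_3$ at unit rate and make no other visit. In addition, take $\lfloor1/(3e)\rfloor$ consecutive cycles $[u,u+3e]$ in $[2,3]$. During each $[u,u+e]$, other tourists coming from the station reach $P_1$ at unit rate. Each of them reaches $P_2$ after a time $2e$ and makes no other visit. All the remaining tourists stay at the station. The profile $\overline\rho$ so obtained belongs to $\mathcal R(2,d)$.

(2) \emph{Tours that must occur.} Let $I=\,]s,s+\lambda]$ be contained in the last third $]u+2e,u+3e]$ of a cycle.

A mass of at least $\lambda-2\varepsilon$ enters the label $\{3\}$ during $I$. At most $3\varepsilon$ of it makes a further visit, since $\overline\rho$ vanishes on the three larger labels. So there is an optimal tour $(t_0;3,\tau)$ with $t_0\le1$ and $\tau\in I$. We call such a tour \emph{direct}.

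Likewise, a mass of at least $\lambda-2\varepsilon$ leaves the label $\{1\}$ during $I$. At most $\varepsilon$ of it had visited $P_1$ by time $u$, since $\overline\rho^{\{1\}}(u)=0$. At most $8\varepsilon$ of it visited $P_1$ after $u+e$, since the total target mass of the four labels containing $1$ is constant on $[u+e,u+3e]$. At most $2\varepsilon$ of it ever visits $P_3$. A positive mass remains. So there is an optimal tour $(t_0;1,\sigma;2,\tau)$ with $\sigma\in\,]u,u+e]$ and $\tau\in I$. We call such a tour \emph{indirect}.

(3) \emph{Direct tours give supporting lines.} For $i\in\{2,3\}$ and $\tau\in[2,3]$, let
\[
V_i(\tau)=f_i(\tau)+\beta_i(\tau)(T-\tau)-c_i+\min\Big\{c_S,\frac1{2(T-\tau)}\Big\},\qquad U_i(\tau)=V_i(\tau)+\frac{\tau^2}2 .
\]
Thus $V_i(\tau)$ is the contribution to $J$ of a last visit to $P_i$ at time $\tau$. By anonymity it is the same for all tourists. Up to a constant, the tour $(t_0;i,\tau)$ costs $U_i(\tau)+\varphi(\tau)$, where
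\[
\varphi(\tau)=\frac1{2(\tau-t_0)}+\beta_0(t_0)\tau-\frac{\tau^2}2
\]
is concave on $[2,3]$ for $t_0\le1$. A direct tour with visiting time $x$ therefore gives a slope $\pi=-\varphi'(x)$ such that $|\pi|\le M+4$ and
\begin{equation}\label{eq:support}
U_i(\tau)\ge U_3(x)+\pi(\tau-x),\qquad i\in\{2,3\},\ \tau\in[2,3].
\end{equation}
If two direct tours have visiting times $x<x'$, adding their inequalities (\ref{eq:support}) shows that $\pi\le\pi'$.

(4) \emph{Indirect tours force the slope to grow.} Take three consecutive intervals as in (2), within one cycle. Choose direct tours with visiting times $x$ in the first and $x'$ in the third, and an indirect tour with $\tau$ in the second. Write $\tau=\theta x+(1-\theta)x'$.

The second leg of the indirect tour has running cost at least $2/(3e)$. Going instead from $P_1$ to $P_3$, at time $x$ or $x'$, has running cost at most $1/(2e)$. Neither deviation is profitable. We average the two resulting inequalities with weights $\theta$ and $1-\theta$. The frozen rate $\beta_1(\sigma)$ cancels and, since $\tau^2/2$ is convex,
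\[
U_2(\tau)+\frac1{6e}\le\theta U_3(x)+(1-\theta)U_3(x').
\]
On the other hand, (\ref{eq:support}) gives
\[
U_2(\tau)\ge\theta U_3(x)+(1-\theta)U_3(x')-\theta(1-\theta)(x'-x)(\pi'-\pi).
\]
As $x'-x\le3\lambda$, we conclude that $\pi'-\pi\ge2/(9\lambda e)$.

(5) \emph{Conclusion.} There are $\lfloor1/(3e)\rfloor\lfloor e/(3\lambda)\rfloor\ge1/(36\lambda)$ disjoint triples of intervals as in (4). The slopes are ordered, so their increments add up, and
\[
2(M+4)\ge\frac1{162\,\lambda^2e}=\frac1{31752\,\varepsilon^2e}.
\]
This implies the stated bound. \qed
\end{proof}

\begin{remark}
By (\ref{eq:rate}) and Theorem \ref{th:lower}, the best error that can be guaranteed in the test city for all targets in $\mathcal R(2,d)$ has exact order $M^{-1/3}$ if $d=0$, and $M^{-1/2}$ if $d\in\,]0,1/3]$ is fixed. Computing the tariffs (\ref{eq:bill}) from camera counts cannot improve these orders. Indeed, in equilibrium such a rule produces functions of time that no single tourist can affect, and Theorem \ref{th:lower} applies to them. \qed
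\end{remark}

We next examine the two parts of the tariff. The usual anonymous tolls have the form
\begin{equation}\label{eq:tolls}
B(\gamma)=\sum_{r=1}^k\big[u_{i_{r-1}i_r}(t_{r-1})+v_{i_{r-1}i_r}(t_r)\big]+u_{i_k}(t_k).
\end{equation}
This covers time-dependent tolls at both ends of every leg. It also covers rates that vary in time without being frozen, whose integral is a difference of two values of a primitive.

\begin{proposition}\label{prop:tolls}
In the test city with $T=5$ there is a Lipschitz feasible profile $\overline\rho$ such that $\|\rho_Q-\overline\rho\|\ge1/11$ for every equilibrium $Q$ of every bill of the form (\ref{eq:tolls}).
\end{proposition}

\begin{proof}
Let $\overline\rho$ be piecewise linear, with $\overline\rho(0)=0$. At the instants $1,\dots,5$ let it give mass $1$ to each label of, respectively,
\[
(\emptyset,\{1\}),\quad(\emptyset,\{1,2\}),\quad(\{2\},\{1,2\}),\quad(\{2,3\},\{1,2\}),\quad(\{2,3\},\{1,2,3\}).
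\]
Suppose that $\|\rho_Q-\overline\rho\|=\varepsilon<1/11$. Outside a set of mass at most $10\varepsilon$, the tourists have one of the listed labels at all five instants. Among them, a positive mass has label $\{1\}$ at time $1$, and a positive mass has label $\{2,3\}$ at time $5$. Hence one optimal tour ends with $P_2$ at $\sigma\in\,]1,2]$ and $P_3$ at $\tau\in\,]4,5]$. Another ends with $P_2$ at $\sigma'\in\,]2,3]$ and $P_3$ at $\tau'\in\,]3,4]$.

Exchange $\tau$ and $\tau'$. The sum of the two bills is unchanged, and so is the sum of the two values of $H$. The sum of the running costs strictly decreases, by strict convexity of $x\mapsto1/x$. So one of the two tours was not optimal. \qed
\end{proof}

Finally we remove the fees, and so return to the gates of \citet{BFMP}. Those gates read the label, and they may also freeze a coefficient $\alpha$ that multiplies the mass of the current label. The following result is proved in Appendix B.

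\begin{theorem}\label{th:nofee}
Suppose that no fees are charged.
\begin{itemize}
\item[(a)] Assume (H1), and let the rate assigned at $t_r$ depend on $t_r$ and on the whole sequence $(i_1,\dots,i_r)$. Let $\overline\rho$ be continuous and $\varepsilon,\ell_{\min}>0$. There are nonnegative step rates such that, under (H2), (H3) and $\ell_r\ge\ell_{\min}$, every equilibrium satisfies
\[
\max_w\sup_{t<T}|\rho_Q^w(t)-\overline\rho^w(t)|\le{\rm dist}(\overline\rho,\mathcal R)+\varepsilon .
\]
For the costs (\ref{eq:H}), an equilibrium exists.
\item[(b)] Suppose instead that a tourist who enters the label $w$ at time $\sigma$ pays $\alpha^w(\sigma)\rho^w_Q(t)+\beta^w(\sigma)$ per unit of time while in $w$, with $\beta^w$ arbitrary and $|\alpha^w|\le\overline\alpha$. There are a city with two attractions and a Lipschitz feasible target with the following property. For every $\overline\alpha$ there are two costs of the form (\ref{eq:H}), with constant $\mathcal F^w$, such that no such policy has, for both of them, an equilibrium at distance less than $1/30$ from the target.
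\end{itemize}
\end{theorem}

\begin{remark}
For $n=2$, the five sequences in (a) are the five significant states of \citet{BFMP}. So the original gates of the original model control it on $[0,T[$, provided the two entrances of the last branch have separate schedules. Part (b) shows that, with bounded $\alpha$ and uncertain costs, this proviso cannot be dropped. \qed
\end{remark}

\section{Conclusions}

We have shown that one anonymous gate per site, with a fee and a frozen rate, gives approximate control of all the classes of tourists. The result holds for any number of attractions and for unknown bounded congestion costs. We have also found the limiting value of the worst-case problem for large tariffs, and the optimal order of the tariffs for feasible Lipschitz targets.

Some questions remain. We do not prove that the worst-case problem has a minimizer when the size of the tariffs is fixed. We do not know whether the logarithmic factor in the second bound of (\ref{eq:rate}) is needed, or whether unbounded coefficients $\alpha$ remove the obstruction of Theorem \ref{th:nofee}(b). Lastly, our platoons rely on the boundedness of the congestion cost. A cost that blows up with the local density would call for a different construction.

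\appendix

\section{Appendix: on the rounding of flows}

We prove Lemma \ref{lem:round} for each of the two values of $m$ in (\ref{eq:par}). We divide the weights of Lemma \ref{lem:discrete} by $q$, so that the visits of each period have total weight at most $m$.

\smallskip
(1) \emph{The case $m=n^22^n$.} We treat the arrival as an extra switch, denoted by $0$, into the label $\emptyset$. Let $X_e(j)$ be the weight of the discrete tours that have made the switch $e$ by period $j$, with $X_e(j)=0$ for $j\le0$. For every label $w$,
\begin{equation}\label{eq:inout}
\sum_{e\text{ out of }w}X_e(j)\le\sum_{e\text{ into }w}X_e(j-p).
\end{equation}
We move tokens through the labels, and let $Y_e(j)$ count those that have made the switch $e$ by period $j$. Tokens are released so that $Y_0(j)=\lfloor X_0(j)\rfloor$, which gives $(ii)$. In period $j$ we treat the labels by increasing cardinality. As long as $w$ holds a token that entered it by period $j-p$, and some switch $e$ out of $w$ has $Y_e+1\le X_e(j)$, we move that token along $e$. The paths of the tokens are discrete tours, and the deficits $Z_e=X_e-Y_e$ are nonnegative.

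When the treatment of $w$ ends, either $Z_e(j)<1$ for all $e$ out of $w$, or all the tokens that entered $w$ by period $j-p$ have left. Using (\ref{eq:inout}) in the second case, we have in both cases
\[
\sum_{e\text{ out of }w}Z_e(j)\le\#\{e\text{ out of }w\}+\sum_{e\text{ into }w}Z_e(j-p).
\]
We sum over the labels of a given cardinality and argue by induction on it. The total deficit of the switches into the labels of any one cardinality is then at most $1+|E|\le n2^n=m/n$.

The error in $(i)$ is the difference between the incoming and the outgoing deficit of $w$, so it is at most $m/n$. The number of visits in period $j$ is at most
\[
\sum_{e\in E}\big(X_e(j)-X_e(j-1)\big)+\sum_{e\in E}Z_e(j-1)\le m+n\cdot\frac mn,
\]
which is $(iii)$.

\smallskip
(2) \emph{The case $m=5n\nu^2$.} We use the following form of the theorem of \citet{BF}. If every column of a real matrix $\mathsf C$ has $\ell^1$-norm at most $\kappa$, then for every vector $x\ge0$ there is an integer vector $y\ge0$ with $\|\mathsf C(y-x)\|_\infty\le\kappa$.

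We recall the argument. Call a variable floating if it is not an integer. Call a row heavy if its entries in the floating columns have $\ell^1$-norm greater than $\kappa$. There are fewer heavy rows than floating variables, so we can move the floating variables, without changing the heavy rows, until one of them becomes an integer. We repeat until no variable is floating. Each variable stays between two consecutive integers, so a row that is no longer heavy changes by at most $\kappa$.

Take one column for each discrete tour, and let $x$ be the vector of the weights. Consider the dyadic blocks $I$ of $\{1,\dots,2^{\nu-1}\}$, which have $\nu$ different lengths. The rows count, for each discrete tour:
\begin{itemize}
\item[--] the entries into $w$ minus the exits from $w$ during $I$, for each $w$ and $I$;
\item[--] the arrivals during $I$, for each $I$;
\item[--] the visits made in period $j$, for each $j$.
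\end{itemize}
Every column has norm at most $(2n+1)\nu+\nu+n\le5n\nu$. Let $y$ give the multiplicities in our list. Each set $\{1,\dots,j\}$ is a disjoint union of at most $\nu$ blocks, so the errors in $(i)$ and $(ii)$ are at most $5n\nu^2=m$. Each period has at most $m+5n\nu\le2m$ visits. \qed

\section{Appendix: on gates without fees}

\emph{Proof of Theorem \ref{th:nofee}(a).} By the proof of Theorem \ref{th:value}, it suffices to reproduce on $[0,T[$ the profile of a timetable given by Lemma \ref{lem:timetable}.

\smallskip
(1) \emph{First in, first out.} Let $v$ be a nonempty sequence of attractions. The cohorts whose list begins with $v$ enter $v$ at instants $\sigma_1<\dots<\sigma_K$. Those that go on leave $v$ at instants $\tau_1<\dots<\tau_{K'}$, where $K'\le K$ and $\sigma_c<\tau_c$. Give to the $c$-th entrant the remainder of the list that begins at $\tau_c$, and let it stop in $v$ if $c>K'$. We do this for all $v$, by increasing length. The profile does not change, since the cohorts involved have equal masses. All the legs still last at least $h$.

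\smallskip
(2) \emph{Supporting lines.} To each cohort and each sequence $v$ through which it passes, including the empty one, we attach an affine function $L$. The \emph{exit point} of the cohort is $(\tau,L(\tau))$ if it leaves $v$ at $\tau$, and $(T,0)$ if it stops in $v$. We require two properties:
\begin{itemize}
\item[(L1)] $L$ passes through its own exit point, and lies strictly below every other point of the set formed by the exit points of $v$ and $(T,0)$;
\item[(L2)] if $v$ is nonempty, $L$ meets the previous line $L^-$ of the same cohort at the instant of entry into $v$, and has a larger slope.
\end{itemize}
For the empty sequence we take the tangent to $(T-t)^2$ at the first appointment, or at $T$ if there is none.

Suppose that the lines of the predecessor of $v$ have been built. Consider the points $z_c=(\sigma_c,L_c^-(\sigma_c))$, $c\le K$, and $z_{K+1}=(T,0)$. Let $\kappa_c$ be the slope of the segment from $z_c$ to $z_{c+1}$, and let $s_c^-$ be the slope of $L_c^-$. By (L1),
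\[
s_1^-<\kappa_1<s_2^-<\kappa_2<\dots<s_K^-<\kappa_K .
\]
Each $L_c$ will pass through $z_c$, with a slope $s_c>s_c^-$, so that (L2) holds. If $c>K'$, we take the line through $z_c$ and $(T,0)$. These slopes satisfy $s_c\ge\kappa_c$ and increase strictly with $c$. If $K'=K$, we choose instead $s_K\in\,]s_K^-,\kappa_K[$.

For the remaining indices we proceed backwards, with the convention $\tau_{K'+1}=T$. We choose $\xi_c\in\,]\max\{\tau_c,\sigma_{c+1}\},\tau_{c+1}[$ and let $L_c$ meet $L_{c+1}$ at $\xi_c$. Then $s_c$ is a strict convex combination of $\kappa_c$ and $s_{c+1}$. Since $s_{c+1}>s_{c+1}^->\kappa_c$, we get $s_c^-<\kappa_c<s_c<s_{c+1}$.

The slopes increase, and the crossings of consecutive lines alternate with the instants $\tau_c$, except for the lines of the stopping cohorts, which all meet at $T$. Hence, for $c\le K'$, the line $L_c$ is strictly the highest at $\tau_c$, and $L_c(T)<0$. This is (L1).

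\smallskip
(3) \emph{The rates.} There are finitely many lines. By (L1) and (L2) we can choose $\eta\in\,]0,h/2[$ and $\kappa>0$ with the following properties. Let $L$ be a line of $v$, and let $L'$ be the line of a cohort that enters a successor of $v$ at time $a$. Then, on $[a,a+\eta[$, we have $(L'-L)(t)\ge\kappa(t-a)$ if the two lines belong to the same cohort, and $(L'-L)(t)\ge\kappa$ otherwise. Moreover $-L(T)\ge\kappa$, unless the cohort of $L$ stops in $v$.

Let $\overline s$ bound the absolute values of all the slopes. For a cohort that enters $v$ at time $a$ with a line of slope $s$, the gate of $v$ is open on $[a,a+\eta[$ with rate $A(\overline s-s)$. The station assigns the analogous rate to each cohort. At all other times the gates are closed, with rate $A'$. A tour that meets only open gates, with lines $L^0,\dots,L^k$, has the bill
\begin{equation}\label{eq:lines}
A\overline s(T-t_0)+AL^0(t_0)+A\sum_{r=1}^k(L^r-L^{r-1})(t_r)-AL^k(T).
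\end{equation}
An additional visit at time $T$ does not change the bill. We choose $A$, and then $A'$, so that
\[
A\kappa>\max\Big\{R+\frac{n\ell^2}{2h},\ \frac RT+\frac{\ell^2}{2h^2}\Big\},\qquad A'>2A\overline s+\frac RT,
\]
\[
\ell_{\min}\sqrt{2A'}>2A\overline sT+R+\frac{n\ell^2}{2h}.
\]

\smallskip
(4) \emph{Best responses.} Call a tour \emph{punctual} if it is $\gamma^*(t_0)$, possibly followed by one visit at time $T$. We claim that every other tour is strictly worse than a punctual one.

If a tour meets a closed gate before its last visit, the next leg, of duration $x$, costs at least $\ell_{\min}^2/(2x)+A'x\ge\ell_{\min}\sqrt{2A'}$. This exceeds the whole cost of $\gamma^*(t_0)$. If only the last visit meets a closed gate, and $t_k<T$, then postponing it to $T$ saves at least $(A'-2A\overline s-R/T)(T-t_k)>0$.

We are left with tours whose bill is given by (\ref{eq:lines}). If such a tour does not use exactly the slots of its own cohort, its bill exceeds that of $\gamma^*(t_0)$ by at least $A\kappa$, so it is worse than $\gamma^*(t_0)$. If it uses them with delays $\delta_r$, removing the delays saves at least $(A\kappa-R/T-\ell^2/(2h^2))\sum_r\delta_r$, as in Lemma \ref{lem:dominant}. The claim follows.

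Every equilibrium thus has the profile of the timetable on $[0,T[$. For the costs (\ref{eq:H}), the function $J(\cdot,Q)$ is the same for all the distributions of punctual tours. We obtain an equilibrium by choosing, for each $t_0$, the first minimizer in a fixed ordering of the finitely many punctual tours. \qed

\bigskip
\noindent\emph{Proof of Theorem \ref{th:nofee}(b).} Take $n=2$, with both orders allowed, unit lengths, $T=7$, and the arrivals of the test city. In the target, nobody makes a visit before time $2$. The labels $\{1\}$ and $\{2\}$ are each filled at unit rate during $[2,3]$. Then $\{1\}$ is emptied at unit rate during $[4,5]$, and $\{2\}$ during $[6,7]$.

Fix $c_1,c_2,c_S$ and put $K=1+c_S+28\overline\alpha$. The two costs have $\mathcal F^{\{1\}}=\mathcal F^{\{2\}}=x$ and $\mathcal F^\emptyset=\mathcal F^{\{1,2\}}=0$, with $x=0$ and $x=4K$ respectively. Suppose that one policy has, for each of them, an equilibrium within $\varepsilon<1/30$ of the target.

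In either equilibrium, discard the tourists who have made a visit by time $2$, and those who have the label $\emptyset$ at time $3$, $\{1,2\}$ at time $4$, $\{1\}$ at time $5$, or $\{2\}$ at time $7$. Each of these five sets has mass at most $\varepsilon$. Discard also those who leave $\{2\}$ during $]4,6]$. Their mass is at most $3\varepsilon$, because at most $\varepsilon$ enters $\{2\}$ after time $3$. The remaining tourists either leave $\{1\}$ during $]4,5]$ or leave $\{2\}$ during $]6,7]$. In each third of $]2,3]$, a mass of at least $1/3-2\varepsilon>8\varepsilon$ enters each of these two labels.

Hence, for $x=0$, some optimal tour visits $P_1$ at an instant $\sigma$ in the middle third, and $P_2$ at $\tau\in\,]4,5]$. For $x=4K$, two optimal tours visit $P_2$ at instants $\sigma_-$ and $\sigma_+$ in the first and in the last third, and $P_1$ at $\tau_\pm\in\,]6,7]$. Put $b=\beta^{\{1\}}(\sigma)$, $b_\pm=\beta^{\{2\}}(\sigma_\pm)$ and $V(t)=\beta^{\{1,2\}}(t)(T-t)$.

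A tour with two visits and $t_0\le1$, $t_1\in[2,3]$, $t_2\ge4$ costs
\[
\beta^\emptyset(t_0)(t_1-t_0)+\big(\beta^{\{i_1\}}(t_1)+x\big)(t_2-t_1)+V(t_2),
\]
up to a remainder that lies in a fixed interval of length $K$. The first tourist does not gain by replacing $\tau$ with $\tau_\pm$, and the other two do not gain by replacing $\tau_\pm$ with $\tau$. Adding these inequalities gives $(b_\pm+4K-b)(\tau_\pm-\tau)\le2K$. Since $\tau_\pm-\tau\ge1$, we get $b_\pm\le b-2K$.

Let $t_0$ be the arrival time of the first tourist. The function $s\mapsto\beta^\emptyset(t_0)(s-t_0)+b(\tau-s)$ is affine, so at one of the instants $\sigma_\pm$ it is not larger than at $\sigma$. By visiting $P_2$ at that instant and $P_1$ at $\tau$, this tourist saves at least $2K(\tau-\sigma_\pm)-K\ge K$. This is a contradiction. \qed

\end{document}
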